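# Ranking Better Than Chance in Noiseless Ordinal Regression: A Characterization by the Peeling Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which classes of ordinal targets can be learned, under every distribution, with pairwise ranking error bounded away from $1/2$. The number of ranks is unrestricted, the input space is countable, and the learner observes the noiseless relative order of its examples. We show that such weak learning is possible if and only if a combinatorial parameter, the peeling dimension $d$, is finite. No learner with $N$ examples can guarantee an advantage above $(N+1)/d$. Conversely, a learner with $\exp(O(\log^3 d))$ examples and unrestricted computation achieves advantage $\exp(-O(\log^3 d))$. The exponent $3$ is optimal: some classes of dimension at most $d$ admit no advantage above $\exp(-\Omega(\log^3 d/(\log\log d)^2))$ with any number of examples. These hard classes are thresholded models with a known potential function and several unknown threshold vectors.

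## 1 Introduction

The labels in ordinal regression are ordered, but they come with no scale. A natural way to judge a predictor is therefore to draw two inputs and ask whether it puts them in the right order [2,3]. When ties are rare, guessing fails half of the time. The most basic question about a class of targets is whether any learner can do better.

Lin and Li [1] brought boosting and margin theory to ordinal regression through thresholded ensembles. Their bounds grow with the number of ranks $K$. Their algorithms, like RankBoost [4], presuppose a base learner that finds useful ordering preferences. In binary classification, we know exactly when a useful learner exists. Weak learnability is equivalent to strong learnability [5], and hence to finite VC-dimension [6]. We seek the corresponding criterion for ordinal regression when $K$ may be arbitrarily large.

Earlier results address neighboring questions. For two ranks, Agarwal and Roth [7] gave conditions for learnability, and Long and Servedio [8] showed that weak rankers can be boosted. Coregliano and Malliaris [9] characterized agnostic learning of relations on i.i.d. points, which includes pairwise orders, by a VC-type dimension. Their theorem concerns learning to arbitrary accuracy. Bressan et al. [10] found guarantees that are neither trivial nor boostable, for pointwise costs on a fixed finite label set. To our knowledge, no characterization of weak learnability under the pairwise error was known. As we shall see, neither the VC-dimension of the level sets nor the number of realizable orders provides one.

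We prove that there is exactly one obstruction. It is a long sequence of inputs, each of which can be freely placed above or below all the later ones. We call the largest length of such a sequence the *peeling dimension*. In the noiseless setting, on a countable input space and with only relative ranks observed, a class is weakly learnable if and only if this dimension is finite. The result is about information: our learner is not claimed to be efficient.

We also determine, up to lower-order factors in the exponent, the advantage that dimension $d$ guarantees in the worst case. It equals $\exp(-(\log d)^{3-o(1)})$, and so it is smaller than every inverse polynomial. This rate already appears in the thresholded model of Lin and Li, once the inputs are divided among several graders who each use their own thresholds.

Section 2 fixes the setting, and Sect. 3 defines the dimension and states the bounds. The learner is built in Sect. 4 and the hard instance in Sect. 5. Section 6 concludes, and Appendix A proves the main analytic lemma.

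## 2 Weak Learning for Ordinal Regression

Let $\mathcal X$ be a countable set and $\mathcal F$ a nonempty class of targets $f\colon\mathcal X\to\mathbb R$. A learner, possibly randomized, receives $N$ inputs drawn i.i.d. from an unknown distribution $\mathcal D$. It also receives all comparisons $\operatorname{sgn}(f(x_i)-f(x_j))$ for an unknown $f\in\mathcal F$. It returns an arbitrary ranker $h\colon\mathcal X\to\mathbb R$.

The *pairwise error* $E_R(h)$ is the expected cost on independent $x,x'\sim\mathcal D$. A pair that is tied under $f$ costs nothing. Any other pair costs $1$ if $h$ reverses it, and $1/2$ if $h$ ties it. Thus

$$\tfrac12-E_R(h)=\tfrac12\bigl(\tau(h)+\kappa\bigr),\tag{1}$$

where $\kappa=\Pr[f(x)=f(x')]$, and

$$\tau(h)=\mathcal E\bigl[\operatorname{sgn}(h(x')-h(x))\operatorname{sgn}(f(x')-f(x))\bigr]$$

is Kendall's rank correlation. The *advantage* achievable with $N$ examples is

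$$\gamma_N(\mathcal F)=\sup_{\text{learner}}\ \inf_{f\in\mathcal F,\ \mathcal D}\ \Bigl(\tfrac12-\mathcal E\,E_R(h)\Bigr).$$

We call $\mathcal F$ *weakly learnable* if $\gamma_N(\mathcal F)>0$ for some $N$. With at most $K$ ranks we have $\kappa\ge1/K$, so a constant ranker has advantage at least $1/(2K)$. Our interest is in guarantees that survive as $K$ grows. By (1), they require a positive rank correlation whenever ties are rare.

Our running example extends the thresholded model [1], in which a potential $H$ and an ordered vector $\theta$ assign the rank

$$G_{H,\theta}(x)=1+\#\{k\colon H(x)>\theta_k\}.$$

In the *model with $L$ graders*, the set $\mathcal X$ is split arbitrarily into $L$ parts. All parts share $H$, but each has its own threshold vector, of any length. Neither the parts nor the thresholds are revealed. For the known potential $H(x)=x$ on $\mathbb N$, these targets belong to

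$$\mathcal M_L=\{f\colon\ \mathbb N\text{ splits into }L\text{ sets, on each of which }f\text{ is nondecreasing}\}.$$

## 3 Bounds from the Peeling Dimension

### 3.1 The Dimension

**Definition 1.** *A sequence $x_1,\dots,x_n$ is* peeled *by $\mathcal F$ if for every $\sigma\in\{-1,1\}^n$ some $f\in\mathcal F$ satisfies*

$$\operatorname{sgn}\bigl(f(x_i)-f(x_j)\bigr)=\sigma_i\quad\text{for all }i<j.\tag{2}$$

*The* peeling dimension *$d(\mathcal F)$ is the supremum of the lengths of peeled sequences.*

The orders in (2) are known in social choice as caterpillar group-separable preferences [11]. Requiring them is much weaker than requiring all $n!$ orders, as in the VC-dimension of permutations studied by Raz [12].

**Proposition 1.** *We have $d(\mathcal M_L)\le L^2$. If $H$ ranges over all linear combinations of $T$ binary classifiers from a set of VC-dimension $v\ge1$, then the model with $L$ graders has peeling dimension $O(L^2+LvT\log(2LvT))$.*

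*Proof.* Suppose that $H$ is nondecreasing along a subsequence of a peeled sequence. Under (2), the members of the subsequence with $\sigma_i=1$ have strictly decreasing ranks. They must have different graders, so there are at most $L$ of them. The same holds for nonincreasing $H$ and $\sigma_i=-1$. By the Erdős–Szekeres theorem, any $L^2+1$ numbers contain a monotone subsequence of length $L+1$. This proves the first claim.

For the second, fix the order that $H$ induces on a peeled sequence of length $n$. There are $\lfloor n/(16L^2)\rfloor$ disjoint monotone subsequences of length $4L$. By Hoeffding's inequality, a uniform $\sigma$ meets the restriction on each with probability at most $e^{-L/2}$, and these events are independent. Sauer's lemma and a count of the faces of a hyperplane arrangement show that the ensembles induce $n^{O(vT)}$ orders. Every $\sigma$ must be realized, so $\frac L2\lfloor n/(16L^2)\rfloor=O(vT\log n)$. □

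### 3.2 The Bounds

We first show that peeled sequences obstruct learning.

**Theorem 1.** *For every class and every $N$, $\gamma_N(\mathcal F)\le(N+1)/d(\mathcal F)$, where $1/\infty=0$.*

*Proof.* Let $\mathcal D$ be uniform on a peeled sequence of length $n$, and choose $f$ by (2) with a uniform $\sigma$. Then $\kappa=1/n$ and

$$\tau(h)=\frac2{n^2}\sum_i\sigma_i\sum_{j>i}\operatorname{sgn}\bigl(h(x_i)-h(x_j)\bigr).$$

The observed comparisons depend only on the signs of the sampled inputs. Hence every unsampled $i$ contributes zero in expectation, and $\mathcal E\,\tau(h)\le2N/n$. Now apply (1). □

Our main result is that there is no other obstruction.

**Theorem 2.** *There is an absolute constant $C$ such that every class with $d(\mathcal F)=d<\infty$ satisfies*

$$\gamma_N(\mathcal F)\ge\exp\bigl(-C\log^3(2d)\bigr)\quad\text{for all }N\ge\exp\bigl(C\log^3(2d)\bigr).$$

The exponent in the advantage cannot be lowered, even with unlimited data.

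**Theorem 3.** *There is an absolute constant $C'>0$ such that, for all sufficiently large $L$ and all $N$,*

$$\gamma_N(\mathcal M_L)\le\exp\left(-C'\frac{\log^3L}{(\log\log L)^2}\right).$$

Theorems 2 and 3 are proved in Sects. 4 and 5. Taking $L=\lfloor\sqrt d\rfloor$ in Proposition 1 and combining the three theorems, we obtain

**Corollary 1.** *In the setting of Sect. 2, a class is weakly learnable if and only if its peeling dimension is finite. Moreover, as $d\to\infty$,*

$$\inf_{\mathcal F\colon d(\mathcal F)\le d}\ \sup_N\gamma_N(\mathcal F)=\exp\bigl(-(\log d)^{3-o(1)}\bigr).$$

In particular, the ensembles of Proposition 1 are weakly learnable uniformly in $K$, however the inputs are assigned to the $L$ graders.

**Comparison with other criteria:** The class $\mathcal M_2$ is weakly learnable, although it contains every binary function and so has level sets of infinite VC-dimension. The class of all targets $f(i)=\sigma_i/i$ is not weakly learnable. Yet it induces only $2^{n-1}$ orders on $n$ inputs, far fewer than $\mathcal M_2$ does, and it never induces all six orders on three inputs.

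## 4 A Weak Learner for Classes of Finite Dimension

The learner attaches to each input a posterior distribution of its rank, and predicts by sampling from it. The danger is that these distributions may be informative while every comparison between two of them is a fair coin flip. We show that finite peeling dimension rules this out.

### 4.1 Dice and Chains

A *die* is a finitely supported distribution on $\mathbb R$. For independent rolls $y\sim P$ and $y'\sim P'$, let

$$\omega(P,P')=\mathcal E\operatorname{sgn}(y'-y),\qquad\chi(P,P')=\Pr[y=y'].$$

We extend $\omega$ bilinearly to finitely supported measures. For a finitely supported distribution $Q$ of pairs $(s,y)\in\mathbb R^2$, let $\mu$ be the law of $s$ and $Q_s$ the law of $y$ given $s$. Define

$$\Gamma(Q)=\mathcal E_{s,s'\sim\mu}\bigl|\omega(Q_s,Q_{s'})\bigr|=\sum_{s,s'}\Bigl|\sum_{y,y'}Q(s,y)Q(s',y')\operatorname{sgn}(y'-y)\Bigr|.$$

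The second form shows that $|\Gamma(Q)-\Gamma(Q')|\le2\|Q-Q'\|_1$. A *chain* is a set of pairs in which $s<s'$ implies $y<y'$.

**Lemma 1.** *For each $L$ there is $\xi(L)\in(0,1/4]$, with $\xi(L)\ge\exp(-O(\log^3(2L)))$, for which the following holds. If the support of $Q$ is a union of $L$ chains and $\max_s\mu(s)\le\xi(L)$, then $\Gamma(Q)\ge\xi(L)$.*

*Proof.* At a suitable scale, the matrix of values $\omega(Q_s,Q_{s'})$ is a triangular matrix, up to a term of low rank and a term of small trace norm. A determinant inequality shows that these terms cannot cancel it. The details are in Appendix A. □

### 4.2 From the Peeling Dimension to Chains

For the rest of this section, let $c=d(\mathcal F)+1$ and $\xi=\xi(2c)$. Given inputs $x_1,\dots,x_n$, call $(y_1,\dots,y_n)$ *feasible* if some $f\in\mathcal F$ has $f(x_i)<f(x_j)$ whenever $y_i<y_j$.

**Lemma 2.** *Let $p=\xi/(32K^2)$ and $n\ge3c^2/p^2$. Let $P_1,\dots,P_n$ be dice on $\{1,\dots,K\}$ whose independent rolls are feasible for $x_1,\dots,x_n$ with probability above $1/2$. Then*

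$$\frac1{n^2}\sum_{i,j}\Bigl(\omega(P_i,P_j)^2+\chi(P_i,P_j)\Bigr)\ge\frac{\xi^2}4.$$

*Proof.* Let $Q(s,y)=\frac1n\sum_iP_i(s)P_i(y)$, the law of two rolls of one random die. It is symmetric. Call a pair *heavy* if $Q(s,y)\ge2p$. For a heavy pair, at least $pn$ indices satisfy $P_i(s)P_i(y)\ge p$, and their dice give each of the two values probability at least $p$.

**No long nested family:** Suppose that $c$ heavy pairs $(a_k,b_k)$ satisfy

$$a_1<\dots<a_c<b_c<\dots<b_1.\tag{3}$$

Let $v=\lceil2c/p\rceil$. Since $pn\ge cv$, we can choose disjoint sets $V_1,\dots,V_c$ of $v$ indices each, with $P_i(a_k),P_i(b_k)\ge p$ for $i\in V_k$.

For each $\mathbf i\in V_1\times\dots\times V_c$, the sequence $x_{i_1},\dots,x_{i_c}$ is not peeled. Fix a pattern $\sigma$ that $\mathcal F$ does not realize on it. Let $A_{\mathbf i}$ be the event that, for every $k$, die $i_k$ shows $b_k$ if $\sigma_k=1$ and $a_k$ otherwise. By (3), this event makes the rolls infeasible.

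We now use a second moment argument of the kind used for spread families [13]. The variable $X=v^{-c}\sum_{\mathbf i}\mathbf 1_{A_{\mathbf i}}/\Pr[A_{\mathbf i}]$ has mean $1$, and

$$\mathcal E X^2\le v^{-2c}\sum_{\mathbf i,\mathbf j}p^{-\#\{k\colon i_k=j_k\}}\le\Bigl(1+\frac1{vp}\Bigr)^c\le e^{1/2}<2.$$

Thus $\Pr[X>0]>1/2$, which contradicts the assumption. So (3) is impossible.

**Covering by chains:** Consider $2c$ heavy pairs that form an antichain in the coordinatewise order. At most one lies on the diagonal, so $c$ of them lie on the same side of it. By the symmetry of $Q$, they yield (3). Hence no such antichain exists. By Dilworth's theorem, the heavy pairs are covered by $2c$ sets that are totally ordered coordinatewise. Replacing $y$ by $y+s/(2K)$ turns these sets into chains.

**Applying Lemma 1:** The average of $\chi(P_i,P_j)$ equals $\sum_s\mu(s)^2$. We may assume that it is at most $\xi^2/4$, since otherwise we are done. The pairs that are not heavy have total mass at most $2pK^2=\xi/16$.

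Condition $Q$ on the heavy pairs. This changes $\Gamma$ by at most $\xi/4$ and at most doubles each marginal probability. So every value of $s$ now has probability at most $\xi$, and two independent values of $y$ agree with probability at most $\xi^2$. The replacement of $y$ affects only such ties, and changes $\Gamma$ by at most $\xi^2$. Lemma 1 gives

$$\Gamma(Q)\ge\xi-\xi/4-\xi^2\ge\xi/2.$$

Finally,

$$\Gamma(Q)=\sum_{s,s'}\Bigl|\frac1{n^2}\sum_{i,j}P_i(s)P_j(s')\,\omega(P_i,P_j)\Bigr|\le\frac1{n^2}\sum_{i,j}|\omega(P_i,P_j)|,$$

and the Cauchy–Schwarz inequality completes the proof. □

### 4.3 The Learner

We now prove Theorem 2. Set $K=\lceil128/\xi^2\rceil$, take $p$ as in Lemma 2, and let $n=\lceil3c^2/p^2\rceil\ge K$. Assume at first that $(f,\mathcal D)$ is drawn from a known, finitely supported prior.

**Choosing thresholds:** Use $K-1$ training inputs $z_1,\dots,z_{K-1}$ as thresholds. Give each further input $x_i$ the label

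$$y_i=1+\#\{k\colon f(x_i)>f(z_k)\},$$

which the learner can compute on training inputs. The sequence $(x_i,y_i)_{i\ge1}$ is exchangeable. Also,

$$\Pr[y_1=y_2,\ f(x_1)\ne f(x_2)]\le2/K.\tag{4}$$

Indeed, suppose that $f(x_1)<f(x_2)$ and $y_1=y_2$. Then $x_1$ is the unique highest among those of $x_1,z_1,\dots,z_{K-1}$ that rank below $x_2$. By symmetry, this has probability at most $1/K$.

**Making the labels nearly independent:** We use the conditioning argument of Montanari [14] and of Raghavendra and Tan [15]. Let $\mathcal S_t=((x_i,y_i))_{i\le t}$, and let $\eta_t$ be the conditional entropy of $y_{t+1}$ given $(x_{t+1},\mathcal S_t)$. By exchangeability, $\eta_t$ is nonincreasing, and it lies in $[0,\ln K]$. Hence one of the first $nK^3$ multiples of $n$, say $t<n^2K^3$, satisfies

$$\eta_t-\eta_{t+n}\le\frac{\ln K}{nK^3}.$$

Let $P_x$ be the law of $y_{t+1}$ given $\mathcal S_t$ and $x_{t+1}=x$, chosen arbitrarily where it is undefined. Write $P_i=P_{x_{t+i}}$.

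Condition on $\mathcal S_t$ and $x_{t+1},\dots,x_{t+n}$. Let $\delta$ be the total variation distance between the conditional law of $(y_{t+1},\dots,y_{t+n})$ and $P_1\otimes\dots\otimes P_n$. The expected Kullback–Leibler divergence between these laws is $n\eta_t$ minus the conditional entropy of the $n$ labels. In the chain rule for that entropy, each term is at least $\eta_{t+n}$, because further conditioning only lowers it. So the expected divergence is at most $1/K^2$, and Pinsker's inequality gives $\mathcal E\delta\le1/K$.

The true labels are always feasible. Thus Lemma 2 applies whenever $\delta<1/2$, which has probability at least $1/2$. Removing the terms with $i=j$ and using exchangeability,

$$\mathcal E\bigl[\omega(P_1,P_2)^2+\chi(P_1,P_2)\bigr]\ge\xi^2/8-1/n.\tag{5}$$

**Predicting:** The learner draws $h(x)\sim P_x$ independently for every $x\in\mathcal X$. Take $(x_{t+1},x_{t+2})$ as the test pair. By (4) and the bound on $\delta$,

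$$\begin{aligned}\mathcal E\,\tau(h)&=\mathcal E\bigl[\omega(P_1,P_2)\operatorname{sgn}(f(x_{t+2})-f(x_{t+1}))\bigr]\\&\ge\mathcal E\bigl[\omega(P_1,P_2)\operatorname{sgn}(y_{t+2}-y_{t+1})\bigr]-2/K\ \ge\ \mathcal E\,\omega(P_1,P_2)^2-4/K,\\[2pt]\mathcal E\,\kappa&\ge\Pr[y_{t+1}=y_{t+2}]-2/K\ \ge\ \mathcal E\,\chi(P_1,P_2)-3/K.\end{aligned}$$

By (1) and (5), the advantage averaged over the prior is at least $\frac12(\xi^2/8-8/K)\ge\xi^2/32$. The learner uses at most $N_0=K+n^2K^3$ examples.

**Removing the prior:** There are countably many possible observations of size $N_0$. The deterministic learners with outputs in $\{1,\dots,K\}^{\mathcal X}$ therefore form a countable product of finite sets. The probability measures on this product form a compact convex set of randomized learners. For fixed $(f,\mathcal D)$, the advantage is affine on this set. It is also continuous, because it is a uniformly convergent sum of terms that each depend on at most two coordinates.

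For any finite set of pairs $(f,\mathcal D)$, the minimax theorem now gives one learner with advantage at least $\xi^2/32$ on each pair. By compactness, one learner works for all pairs. Since $N_0$ and $32/\xi^2$ are both $\exp(O(\log^3(2d)))$, Theorem 2 follows. □

## 5 A Nearly Unpredictable Thresholded Model

To prove Theorem 3, we construct a random target in $\mathcal M_L$ under which almost every comparison is exactly a fair coin flip. Let $k=\lfloor(\log_2L)/7\rfloor$ be large, and set

$$\beta=\lceil\log_2(8k)\rceil,\qquad p=\lfloor k/\beta^2\rfloor,\qquad q=p\beta,\qquad m=kp.$$

An input is a string $x=(x_1,\dots,x_m,z)$ with digits $x_i\in\{0,\dots,2^k-1\}$ and $z\in\{1,\dots,Z\}$. We identify these strings, in lexicographic order, with an initial segment of $\mathbb N$. Let $\mathcal D$ be uniform on them. All later integers receive a common top rank.

We use a standard pairwise independent hash family [16]. View the digits as elements of the field of order $2^k$. Each of the $4^k$ pairs $(\alpha,\alpha')$ of field elements defines a function $\phi$ that maps $a$ to the first $\beta$ bits of $\alpha a+\alpha'$. For a uniform choice of $\phi$, the hashes of two different digits are independent and uniform.

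**The random target:** A *track* is a triple $(t,\epsilon,\phi)$ with $1\le t\le m$ and $\epsilon=\pm1$. Order the tracks arbitrarily. Let $v_t=2^{-t/p}$, and let $\lambda_t\in[0,1]$ be specified below. Each input independently picks a track with probability proportional to $\sqrt{v_t(1-\epsilon\lambda_t)}$. It also picks an independent uniform $U\in\{1,\dots,4^k\}$. The target ranks the inputs lexicographically by the key

$$\bigl(\text{track},\ \tilde x_1,\dots,\tilde x_{t-1},\ \epsilon x_t,\ U,\ x_{t+1},\dots,x_m,\ z\bigr).$$

Here $\tilde x_i=(\phi(x_i),x_i)$ if $i\ge t-q$, and $\tilde x_i=x_i$ otherwise.

**Counting the graders:** Group the inputs by their track, by $U$, by $x_t$, and by the at most $q$ hashes in their key. Within a group, the key increases with $x$. The number of groups is at most

$$(2m\cdot4^k)\cdot4^k\cdot2^k\cdot2^{\beta q}\le2k^2\,2^{6k}\le L.$$

So the target always belongs to $\mathcal M_L$.

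**Balancing the comparisons:** Let $x<x'$ first differ in digit $i\le m$, and consider the expectation of $\operatorname{sgn}(f(x')-f(x))$. Outcomes with different tracks cancel by symmetry. Both inputs pick $(t,\epsilon,\phi)$ with probability proportional to $v_t(1-\epsilon\lambda_t)$. After averaging over $\phi$ and the two values of $U$, the sign is

- $4^{-k}$ if $t<i$;
- $\epsilon$ if $t=i$;
- $2^{-\beta}$ if $i<t\le i+q$;
- $1$ if $t>i+q$.

Hence the expected sign is proportional to

$$-\lambda_iv_i+4^{-k}\sum_{t<i}v_t+2^{-\beta}\sum_{i<t\le i+q}v_t+\sum_{t>i+q}v_t,\tag{6}$$

where all sums are restricted to $1\le t\le m$. We have $v_i\ge2^{-k}$ and $\sum_{t>j}v_t\le2p\,2^{-j/p}$. The second term of (6) is thus at most $k^24^{-k}\le v_i/2$. The third and fourth are each at most $2p\,2^{-\beta}v_i\le v_i/4$. So there is a $\lambda_i\in[0,1]$ that makes (6) zero, and we choose it.

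**Bounding the advantage:** Suppose that the two test inputs differ in some digit and that neither occurs in the training set. Their comparison is then a fair coin flip, independent of $h$, and its expected cost is $1/2$. The remaining event has probability at most $2^{-km}+2N/Z$. Letting $Z\to\infty$ gives $\gamma_N(\mathcal M_L)\le2^{-km}$. Since $km=k^2p=\Omega(k^3/\log^2k)$, Theorem 3 follows. □

## 6 Conclusion

For noiseless ordinal regression from relative ranks on a countable input space, the peeling dimension decides whether the pairwise error can be kept away from $1/2$. It also determines the worst-case advantage, up to a factor of order $(\log\log d)^2$ in the exponent. Thresholded models with several graders attain this worst case to the same precision.

Closing the remaining gap is left open. We also do not know whether the advantage in Theorem 2 can be reached with polynomially many examples. Efficient learners and versions with label noise are further directions.

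## A Proof of Lemma 1

By adding empty chains, we may assume that $L$ is a power of two with $L\ge128$. For matrices, $\|\cdot\|_*$ denotes the trace norm and $\|\cdot\|$ the Frobenius norm. We need two inequalities. Both are in the spirit of the classical estimates for triangular truncation due to Matsaev, Gohberg and Krein [17].

**Lemma 3.** *Let $\alpha_1,\dots,\alpha_n$ and $\beta_1,\dots,\beta_n$ be nonnegative measures on a common set of at most $2^r$ reals, with total masses $|\alpha_i|$ and $|\beta_j|$. Then*

$$\bigl\|\bigl(\omega(\alpha_i,\beta_j)\bigr)_{i,j}\bigr\|_*\le r\Bigl(\sum_i|\alpha_i|^2\Bigr)^{1/2}\Bigl(\sum_j|\beta_j|^2\Bigr)^{1/2}.$$

*Proof.* Place the points, in order, at leaves of a complete binary tree of depth $r$. For a node $u$, let $\alpha(u),\beta(u)\in\mathbb R^n$ list the masses below it. The matrix is the sum of $\pm\alpha(u)\beta(u')^{\top}$ over non-root nodes $u$, where $u'$ is the sibling of $u$. At any one depth, $\sum_u\alpha_i(u)^2\le|\alpha_i|^2$, and likewise for $\beta_j$. Apply the triangle and Cauchy–Schwarz inequalities at each depth. □

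For a real matrix $M$ whose symmetric part is positive semidefinite, define

$$\Xi(M)=\int_1^L\ln\det(\mathrm{Id}+M/z)\,dz.$$

The determinant is positive, since the eigenvalues of $M$ have nonnegative real parts.

**Lemma 4.** *If $G$ is real, symmetric and positive semidefinite, and $S_0,S_1$ are real and skew-symmetric, then*

$$|\Xi(G+S_1)-\Xi(G+S_0)|\le\tfrac\pi2\|S_1-S_0\|_*.$$

*Proof.* At a point $M$ of the segment from $G+S_0$ to $G+S_1$, the derivative of $\Xi$ along the segment is $\operatorname{tr}(X(S_1-S_0))$, where $X=\int_1^L(z\,\mathrm{Id}+M)^{-1}dz$. Only the skew-symmetric part of $X$ contributes. Its operator norm is the maximum of $|\operatorname{Im}w^*Xw|$ over complex unit vectors $w$, so it suffices to bound this by $\pi/2$.

The function $\varphi(z)=w^*(z\,\mathrm{Id}+M)^{-1}w$ is analytic with nonnegative real part on $\operatorname{Re}z>0$, and $z\varphi(z)\to1$ as $z\to+\infty$. By the Herglotz–Nevanlinna theorem [18], every such function has the form $\int(z+\mathrm iu)^{-1}d\nu(u)$ for a probability measure $\nu$ on $\mathbb R$. For each $u$,

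$$\Bigl|\operatorname{Im}\int_1^L\frac{dz}{z+\mathrm iu}\Bigr|=|\arg(L+\mathrm iu)-\arg(1+\mathrm iu)|\le\frac\pi2.\qquad\square$$

To prove Lemma 1, set

$$n=L^4,\quad B=L^{12},\quad\Lambda=\log_2(2L),\quad R=\lceil10^4\Lambda\ln(\Lambda L)\rceil+1,\quad\xi=\tfrac12B^{-R}.$$

Then $\xi=\exp(-O(\log^3L))$, as required.

**Cells and clusters:** For $0\le\ell\le R$, group the values $s$ in the support of $\mu$ according to $\lfloor B^\ell\mu\{s'\colon s'<s\}\rfloor$. Call the groups *cells* of level $\ell$. They are intervals of values, and each level refines the previous one. Since $\mu(s)\le\xi$, every cell of level $\ell$ has mass between $\frac12B^{-\ell}$ and $\frac32B^{-\ell}$.

For a cell $I$, let $Y_j(I)$ be the convex hull, possibly empty, of the values $y$ for which $(s,y)$ lies in chain $j$ for some $s\in I$. If $I$ precedes $I'$ at the same level, then $Y_j(I)$ lies strictly below $Y_j(I')$.

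The *clusters* of $I$ are the connected components of $\bigcup_jY_j(I)$. There are at most $L$ of them. For a cluster $b$, let $|b|$ count the chains $j$ with $\emptyset\ne Y_j(I)\subseteq b$. Each cluster $b'$ of a child of $I$ lies in one cluster $b$ of $I$. Call $b'$ *major* if $|b'|>|b|/2$. Each child has at most one major cluster in $b$.

For $s\in I$, let $a_b(s)=Q_s(b)$. Consider the child that contains $s$, and let $g_b(s)$ be the $Q_s$-mass of its major cluster in $b$, or zero if there is none. Put $e_b(s)=a_b(s)-g_b(s)$.

**Choosing a level:** With $b$ ranging over the clusters of the level-$\ell$ cell of $s\sim\mu$, define

$$W_\ell=\mathcal E\sum_ba_b(s)^2,\qquad\Psi_\ell=\mathcal E\sum_ba_b(s)^2\log_2(2|b|).$$

Then $1/L\le W_\ell\le\Psi_\ell\le\Lambda W_\ell\le\Lambda$. At the next level, the clusters inside $b$ contribute at most

$$g_b^2\log_2(2|b|)+e_b^2\log_2|b|\le a_b^2\log_2(2|b|)-e_b^2.$$

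So if $\mathcal E\sum_be_b^2>10^{-4}W_\ell$, then $\Psi_{\ell+1}\le(1-10^{-4}/\Lambda)\Psi_\ell$. This cannot hold for all $\ell<R$, since it would give $\Psi_R<1/L$. Fix $\ell<R$ for which, writing $W=W_\ell$,

$$\mathcal E\sum_be_b(s)^2\le10^{-4}W.\tag{7}$$

**Sampling dice:** Pick a cell $I$ of level $\ell$ with probability $\mu(I)$, and draw $s_1,\dots,s_n$ independently from $\mu(\cdot\mid I)$. Let $I_i$ be the child containing $s_i$. Define $\Omega_{ii'}=\omega(Q_{s_i},Q_{s_{i'}})$, and let $a,g,e$ be the matrices with entries $a_b(s_i),g_b(s_i),e_b(s_i)$. Each $s_i$ has law $\mu$. By (7) and the Cauchy–Schwarz inequality,

$$\mathcal E\|a\|^2=nW,\qquad\mathcal E\bigl[\|e\|\,\|a\|\bigr]\le0.01\,nW,\qquad\mathcal E\|g\|^2\ge0.98\,nW.\tag{8}$$

Call the sample *separated* if $Y_j(I_i)\cap Y_{j'}(I_{i'})=\emptyset$ for all $i\ne i'$ and all $j,j'$. Two intervals meet only if one contains the left endpoint of the other. A given point lies in $Y_{j'}(I')$ for at most one child $I'$, and each child has conditional probability at most $3/B$. So separation fails with probability at most $3n^2L^2/B=3/L^2$.

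**Decomposing the matrix:** Take a separated sample and sort it so that $s_1<\dots<s_n$. The at most $nL=L^5$ clusters of $I_1,\dots,I_n$ are disjoint intervals. Contract each of them to a point, which leaves $\Omega$ unchanged. Write $\Omega=F+A+\Delta$ according to where the two rolls fall.

- The matrix $F$ accounts for rolls in different clusters of $I$. It equals $aJa^{\top}$, where $J$ is the skew-symmetric sign matrix of the order of these clusters. So $F$ is skew-symmetric, has rank at most $L$, and has entries in $[-1,1]$.
- The matrix $A$ accounts for rolls in major clusters inside the same $b$. Two such clusters from different children share a chain. Being disjoint, they are ordered in the same way as the children. Hence $A_{ii'}=\operatorname{sgn}(i'-i)(gg^{\top})_{ii'}$.
- The matrix $\Delta$ accounts for the rest. Inside $b$, either the first roll is not major, or the first is major and the second is not. We apply Lemma 3 with $r=5\log_2L$ to both cases, and then the Cauchy–Schwarz inequality over $b$. This gives $\|\Delta\|_*\le10\log_2L\cdot\|e\|\,\|a\|$.

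**Comparing determinants:** Let $G=gg^{\top}$. The matrix $G+A$ is upper triangular with diagonal entries $G_{ii}\in[0,1]$. Since $\ln(1+u)\ge u/2$ on $[0,1]$,

$$\Xi(G+A)\ge\tfrac12\|g\|^2\ln L.$$

The matrix $G-F$ has rank at most $2L$, and its eigenvalues have modulus at most $2n$. Hence

$$\Xi(G-F)\le2L^2\ln(1+2n)\le10L^2\ln L.$$

The two matrices differ by $A+F=\Omega-\Delta$. By Lemma 4 and $5\pi/\ln2<23$, every separated sample satisfies

$$\tfrac12\|g\|^2\le10L^2+23\,\|e\|\,\|a\|+\frac{\pi}{2\ln L}\|\Omega\|_*.\tag{9}$$

**Averaging:** Since $\|g\|^2\le n$, the samples that are not separated contribute at most $3n/L^2\le0.03\,nW$ to $\mathcal E\|g\|^2$. Also, $nW\ge L^3$ gives $10L^2\le0.08\,nW$. From (8) and (9),

$$\frac{\pi}{2\ln L}\,\mathcal E\|\Omega\|_*\ge(0.475-0.08-0.23)\,nW,$$

and so $\mathcal E\|\Omega\|_*\ge1$. The trace norm is at most the sum of the absolute values of the entries. Thus two independent draws $s,s'$ from the random cell $I$ satisfy $\mathcal E|\omega(Q_s,Q_{s'})|\ge n^{-2}$. Keeping only such pairs in the definition of $\Gamma$,

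$$\Gamma(Q)\ge\sum_I\mu(I)^2\,\mathcal E\bigl[|\omega(Q_s,Q_{s'})|\ \big|\ s,s'\in I\bigr]\ge\tfrac12B^{-\ell}n^{-2}\ge\tfrac12B^{-R}=\xi.\qquad\square$$
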